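# Rebuildings of the Ground State in a Hopfield Network with Noisy Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent standard Gaussian noise is added to every connection of an arbitrary network of $n$ neurons. We prove that while the noise makes one full rotation at fixed strength, the ground state is rebuilt at most $n^{1/2+o(1)}$ times on average. The exponent $1/2$ is exact when the norm of the noiseless connection matrix and the external fields are $O(\sqrt n)$. If instead a uniform magnetic field sweeps an interval of length $O(\sqrt n)$, or the noise grows by a polynomial factor, we prove the upper bound $n^{2/3+o(1)}$.

## Basic Model

We maximize, over $\sigma\in\{\pm1\}^n$, the functional

$$F(\sigma)=A(\sigma)+Q(\sigma),\qquad Q(\sigma)=\sum_{i<l}G_{il}\sigma_i\sigma_l. \tag{1}$$

The $G_{il}$ are independent standard Gaussian variables, arranged in a symmetric matrix $G$ with zero diagonal. The function $A$ is not random. For a Hopfield network with symmetric connection matrix $J$ and fields $h_i$, it is

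$$A(\sigma)=\tfrac12\,\sigma^{\rm T}J\sigma+\sum_i h_i\sigma_i . \tag{2}$$

Our main upper bound allows **any real function $A$ on the cube**. After rescaling $A$, it therefore covers noise of any strength.

Since $Q$ is even, we regard $\sigma$ and $-\sigma$ as one *state* and replace $A(\sigma)$ by $\max\{A(\sigma),A(-\sigma)\}$. This changes neither the maximum of $F$ nor the state that attains it. That state, *the ground state*, is almost surely unique.

Let $G'$ be an independent copy of $G$, and substitute into (1) the matrix

$$G(\phi)=G\cos\phi+G'\sin\phi,\qquad 0\le\phi<2\pi. \tag{3}$$

A change of the ground state is called a *rebuilding*. We write $N$ for the number of rebuildings along (3).

> A network has been trained, by any rule and on any patterns. Each of its connections then acquires a random error. The errors drift but keep their strength. How often does the network change its ground state?

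The question and the term "rebuilding" come from Litinskii [1], who trained a network on copies of one standard, each distorted in a single coordinate. As the distortion grows, his ground state passes through consecutive classes $\Sigma_0,\Sigma_1,\dots$, where the vectors of $\Sigma_k$ differ from the standard in $k$ coordinates. The number of rebuildings there can be proportional to $n$. Static noise in the connections was considered by Sompolinsky [2].

For $A=0$, (1) is the Sherrington–Kirkpatrick model. Numerical and replica studies of its magnetization curve [3,4] point to about $\sqrt n$ rebuildings. The closest rigorous tools are isolation lemmas [5]. For $A=0$, Lemma E.1 of [6] shows that the gap below the maximum is at most $\epsilon$ with probability at most $\epsilon\sqrt n/2$, in our units. The integration by parts behind that estimate gives $\mathsf EN=O(n)$.

To go further one must use the interactions, because for $F=\sum_i b_i\sigma_i$ a rotating Gaussian field $b$ causes exactly $2n$ rebuildings. Our starting idea is the stability heuristic for weak local fields [7]. The proof needs no symmetry of $A$.

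Throughout, $n$ is sufficiently large, $c$ and $C$ are positive absolute constants, and

$$t=20\sqrt{\ln n},\qquad R=e^{25\sqrt{\ln n}},\qquad L=e^{26\sqrt{\ln n}}=n^{o(1)}.$$

We use the standard operator norm bounds $\mathsf P(\|G\|>3\sqrt n)\le e^{-cn}$ and $\mathsf E\|G\|^2\le Cn$.

## Main Results

**1°.** Fix a state $\sigma$ and put $G^\sigma_{il}=\sigma_i\sigma_lG_{il}$. Let $\sigma^U$ be $\sigma$ with the neurons of a set $U$ reversed. Then

$$D_U:=\tfrac12\big(F(\sigma)-F(\sigma^U)\big)=a_U+\sum_{i\in U,\;l\notin U}G^\sigma_{il}, \tag{4}$$

where $a_U$ is not random. The standard deviation of $D_U$ is $w_U=\sqrt{|U|(n-|U|)}$. Unless stated otherwise, $U$ runs over the nonempty sets with $|U|\le n/2$, and only one of two complementary sets is kept. Each state other than $\sigma$ then appears once.

The matrices $G$ for which $\sigma$ is a ground state form the convex polyhedron $\mathcal C_\sigma=\{D_U\ge0\ \forall U\}$, *the cell* of $\sigma$. It has positive probability, since it contains every $G$ whose entries $G^\sigma_{il}$ are all large enough. Write $\mathsf P_\sigma,\mathsf E_\sigma$ for conditioning on it. With $\psi_U$ the density of $D_U$, define

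$$\rho_U=\rho^\sigma_U=\psi_U(0)\,\frac{\mathsf P(\mathcal C_\sigma\mid D_U=0)}{\mathsf P(\mathcal C_\sigma)}.$$

Under an unconditional expectation, $\sigma$ means the ground state of $G$. The numbers $\rho_U$ enter three formulas.

No two of the $D_U$ have parallel gradients. Hence $\Gamma(b)=\mathsf P(D_U\ge b_U\ \forall U)/\mathsf P(\mathcal C_\sigma)$ is continuously differentiable, with $\Gamma(0)=1$ and $\partial\Gamma/\partial b_U(0)=-\rho_U$. The inequalities define a convex set of pairs $(G,b)$. Marginals of log-concave functions are log-concave [8], so $\ln\Gamma$ lies below its tangent plane:

$$\mathsf P_\sigma(D_U\ge b_U\ \forall U)\le\exp\Big(-\sum_U\rho_Ub_U\Big)\qquad\text{for all } b_U\ge0. \tag{5}$$

Next, add $u$ to one entry $G^\sigma_{il}$ and differentiate the probability of the cell at $u=0$. This gives

$$\mathsf E_\sigma G^\sigma_{il}=\sum_{U\text{ separating }i\text{ from }l}\rho_U\ \ge 0. \tag{6}$$

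Finally, $G(\phi)$ and its derivative are independent copies of $G$. By Rice's formula [9], the mean number of exits from $\mathcal C_\sigma$ through $\{D_U=0\}$ is $\mathsf P(\mathcal C_\sigma)\rho_Uw_U/\sqrt{2\pi}$ per unit of $\phi$. Therefore

$$\mathsf EN=\sqrt{2\pi}\;\mathsf E\sum_U\rho_Uw_U\le\sqrt{2\pi n}\,\Lambda,\qquad \Lambda:=\mathsf E\sum_U\rho_U\sqrt{|U|}. \tag{7}$$

**2°.** Regard $G^\sigma$ as a vector indexed by unordered pairs, with basis $e_{il}$. Suppose that an event $\mathcal B$ is preserved when any positive multiple of a fixed vector $Z$ is added to $G^\sigma$. Its indicator is then nondecreasing along every line in the direction $Z$. Integrating along these lines gives

$$\mathsf P\big(\mathcal B,\ \langle G^\sigma,Z\rangle<-t|Z|\big)\le e^{-t^2/2}\,\mathsf P(\mathcal B)=n^{-200}\,\mathsf P(\mathcal B). \tag{8}$$

Put $y_j=\sum_lG^\sigma_{jl}$ and $y=\max_jy_j$. Let $\Omega$ be the event that

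- (i) $\|G\|\le3\sqrt n$;
- (ii) $\sum_{i,l\in T}G^\tau_{il}\le t|T|^{3/2}$ for every set $T$ and every configuration $\tau$;
- (iii) $y\le2t\sqrt n$ in the ground state.

We claim that $\mathsf P(\Omega)\ge1-n^{-90}$. By a union bound, (ii) fails with probability at most $\sum_{m\ge1}(2n)^me^{-t^2m/4}\le n^{-98}$.

For (iii), fix $j$ and put $m=n-1$. For each $\sigma$ with $\sigma_j=1$, let $\mathcal B_\sigma$ be the event that $D_U>0$ for every nonempty set $U\not\ni j$ of size at most $2m/3$. It occurs for the ground state. At most two such events occur together, because the pairwise distances of three points of $\{\pm1\}^m$ sum to at most $2m$.

Let $Z$ equal $-1$ on the pairs containing $j$ and $3/m$ on the other pairs, so that $|Z|^2\le2n$. Adding $Z$ changes each of the above $D_U$ by $-|U|+3|U|(m-|U|)/m\ge0$. By (8), outside an event of probability $2n^{-200}$ the ground state satisfies

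$$(1+3/m)\,y_j\le 3Q(\sigma)/m+t\sqrt{2n}.$$

Under (i) we have $Q\le\frac32n^{3/2}$, and so $y_j\le2t\sqrt n$. This proves the claim.

Put $\kappa_j=\sum_{U\ni j}\rho_U$. By (6), $\mathsf E_\sigma y_j\ge n\kappa_j/2$. Hence $\sum_U\rho_U|U|=\sum_j\kappa_j\le2\,\mathsf E_\sigma y$. Call $\sigma$ *regular* if $\mathsf E_\sigma y\le3t\sqrt n$. For regular states,

$$\kappa_j\le 6t/\sqrt n\quad\forall j,\qquad\sum_U\rho_U|U|\le6t\sqrt n. \tag{9}$$

For the other states $\mathsf E_\sigma y\le3\,\mathsf E_\sigma(y-2t\sqrt n)_+$. The last variable vanishes on $\Omega$ and never exceeds $\sqrt n\|G\|$. By the Cauchy–Schwarz inequality,

$$\mathsf E\Big[\sum_U\rho_U|U|;\ \sigma\text{ not regular}\Big]\le n^{-40}. \tag{10}$$

**3°.** For $k=1,2,4,\dots$ up to $n/2$, put

$$r_k(\sigma)=\sqrt k\sum_{k\le|U|<2k}\rho^\sigma_U.$$

Call $\sigma$ *$k$-fragile* if it is regular and $r_k(\sigma)\ge R$. The set of such states is not random.

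**Lemma.** *For every $A$ and every $k$, the ground state is $k$-fragile with probability at most $1/n$.*

The proof compares two estimates. A neuron that takes part in a small rebuilding makes the ground state insensitive to the connections of that neuron. A fragile state, on the other hand, is sensitive to the connections of every neuron.

*Proof.* Suppose that the probability exceeds $1/n$. By (9), a regular state has $r_k\le6t\sqrt{n/k}$, so $k\le n/8$.

*Step 1: a neuron close to a rebuilding.* Apply (5) with $b_U=\sqrt k/R$ for $k\le|U|<2k$ and $b_U=0$ otherwise. In the cell of a fragile state, with conditional probability at least $1-1/e$, some set $T$ satisfies

$$k\le|T|<2k,\qquad D_T\le\sqrt k/R. \tag{11}$$

On $\Omega$, by (ii), some $j\in T$ also satisfies

$$\sum_{l\in T}G^\sigma_{jl}\le t\sqrt{2k}. \tag{12}$$

Hence there is a fixed $j$ for which the event

$$W=\{\text{the ground state is unique and $k$-fragile, and (11), (12) hold for some }T\ni j\}$$

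has probability $\omega\ge1/(2n^2)$.

Write $G=(B,g)$, where $g=(G_{jl})_{l\ne j}$ and $B$ consists of the other entries. Scalar products of vectors are now taken over $l\ne j$. Normalize ground states by $\sigma_j=1$.

On $W$, choose the first admissible $T$ in a fixed order. Define $v_l=\sigma_l$ for $l\in T\setminus\{j\}$ and $v_l=0$ otherwise. Then

$$|v|\le\sqrt{2k},\qquad v\cdot g\le t\sqrt{2k}. \tag{13}$$

Take a second matrix $G^*=(B,g^*)$, and mark its quantities with a star. The *loss* of the old ground state is

$$\ell=\max F^*-F^*(\sigma)\ge0 .$$

Suppose that $G$ and $G^*$ both lie in $W$. Put $\tau=\sigma^T$ and $\tau^*=(\sigma^*)^{T^*}$. Then

$$F^*(\sigma^*)-F^*(\sigma)=\ell,\qquad F(\sigma)-F(\sigma^*)\ge0,$$

$$F^*(\tau^*)-F^*(\tau)\ge-2\sqrt k/R,\qquad F(\tau)-F(\tau^*)\ge-2\sqrt k/R.$$

For any configuration $\chi$ we have $F^*(\chi)-F(\chi)=\chi_j\,(g^*-g)\cdot\chi$. Also $\tau_j=\tau^*_j=-1$, and $\sigma-\tau=2v$ away from $j$. Adding the four relations gives

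$$\ell\le2\,(g^*-g)\cdot(v^*-v)+4\sqrt k/R. \tag{14}$$

The function $A$ has cancelled.

*Step 2: a small loss has probability at least $n^{-4}/64$.* For $s>0$ put $q=e^{-s}$, and define a law $\mu$ as follows. Draw $G=(B,g)$ conditioned on $W$. Put $z=qg+\sqrt{1-q^2}\,\zeta$, where $\zeta$ is an independent standard Gaussian vector. Then draw $g^*$ afresh from the conditional law of $g$ given $(B,z)$. The matrices $G$ and $G^*$ are exchangeable, and both lie in $W$.

The density of $(B,z)$ with respect to the standard Gaussian measure $\gamma$ is

$$f_s(B,z)=\omega^{-1}\int\mathbf 1_W\big(B,\;qz+\sqrt{1-q^2}\,u\big)\,\gamma(du).$$

Differentiating the Gaussian kernel in $z$ gives Tweedie's formula

$$\mathsf E_\mu[g^*\mid B,z]=qz+\frac{1-q^2}{q}\,\nabla_z\ln f_s.$$

Let $I(s)=\mathsf E_\mu|\nabla_z\ln f_s|^2$. Given $(B,z)$, the vectors $v$ and $g^*$ are independent. Also $\mathsf E_\mu[v\cdot z]=q\,\mathsf E_\mu[v\cdot g]$. Using (13) and $1-q^2\le 2s$, we obtain

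$$\mathsf E_\mu[v\cdot(g-g^*)]=(1-q^2)\,\mathsf E_\mu\Big[v\cdot g-\frac{v\cdot\nabla_z\ln f_s}{q}\Big]\le2s\sqrt{2k}\,\Big(t+e^s\sqrt{I(s)}\Big). \tag{15}$$

We choose $s$ where little entropy is produced, a device familiar from stochastic localization [10]. De Bruijn's identity for the Ornstein–Uhlenbeck semigroup [11], applied for each $B$, reads $\frac{d}{ds}\int f_s\ln f_s\,d\gamma=-I(s)$. This entropy lies between $0$ and $\ln(1/\omega)\le3\ln n$, so $\int_0^\infty I(s)\,ds\le3\ln n$. Consequently some $s\in[R^{-1},R^{-1/2}]$ satisfies

$$sI(s)\le\frac{6\ln n}{\ln R}=\frac6{25}\sqrt{\ln n}=:\theta^2 .$$

Fix this $s$. Note that $\theta\to\infty$ and $t\sqrt s\to0$. By (14), (15) and exchangeability,

$$\mathsf E_\mu\ell\le8\sqrt{2ks}\,\big(t\sqrt s+e^s\theta\big)+4\sqrt k/R\le12\,\theta\sqrt{ks}.$$

By Markov's inequality, the event

$$\mathcal E=\{\text{the ground state of $G$ is $k$-fragile, and }\ell\le24\,\theta\sqrt{ks}\}$$

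has $\mu(\mathcal E)\ge1/2$.

Now let $\mathsf P$ be the law of the same construction without the conditioning on $W$. Under $\mathsf P$, the matrix $G$ has its original distribution, and

$$g^*=q^2g+\lambda\xi,\qquad\lambda=\sqrt{1-q^4}\ge1.9\sqrt s, \tag{16}$$

with $\xi$ standard Gaussian and independent of $G$. On quadruples $(B,z,g,g^*)$,

$$\frac{d\mu}{d\mathsf P}=\frac{\mathbf 1_W(G)\,\mathbf 1_W(G^*)}{\omega^2f_s(B,z)}.$$

Since $\mu(f_s<1/4)\le1/4$, this density is at most $4/\omega^2$ on a part of $\mathcal E$ of $\mu$-probability at least $1/4$. Thus

$$\mathsf P(\mathcal E)\ge\omega^2/16\ge n^{-4}/64. \tag{17}$$

*Step 3: a small loss has probability at most $2n^{-90}$.* We work under $\mathsf P$. Fix a $k$-fragile state $\sigma$ with $\sigma_j=1$. Let $\mathcal V$ consist of the sets $U\not\ni j$ with $k\le|U|<2k$. By (9),

$$\sqrt k\sum_{U\in\mathcal V}\rho_U\ge R-6t\ge R/2 .$$

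Write $g(U)=\sum_{l\in U}\sigma_lg_l$, and define $\xi(U)$ in the same way. By (4) and (16), for $U\in\mathcal V$,

$$\tfrac12\big(F^*(\sigma)-F^*(\sigma^U)\big)=D_U+\lambda\,\xi(U)-(1-q^2)\,g(U). \tag{18}$$

Put

$$b_U=\lambda\big(-\xi(U)-7\theta\sqrt k\big)_+,\qquad X(\xi)=\lambda^{-1}\sum_{U\in\mathcal V}\rho_Ub_U .$$

The variance of $\xi(U)$ is at least $k$. Hence $-\xi(U)\ge(7\theta+1)\sqrt k$ with probability at least $e^{-25\theta^2}\ge R^{-1/4}$. It follows that $\mathsf EX\ge R^{3/4}/2$.

Moreover $|\partial X/\partial\xi_l|\le\kappa_l$, so $X$ is $6t$-Lipschitz by (9). Gaussian concentration gives $X\ge R^{3/4}/4$ outside an event of probability $\exp(-cR^{3/2}/t^2)$. For such $\xi$, (5) gives

$$\mathsf P_\sigma(D_U\ge b_U\ \forall U\in\mathcal V)\le e^{-\lambda X}\le\exp(-R^{1/4}/4).$$

Let $V$ be the almost surely unique minimizer of $D_U-b_U$ over $\mathcal V$. We have shown that, with conditional probability at least $1-n^{-100}$ given $\mathcal C_\sigma$,

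$$0\le D_V<b_V. \tag{19}$$

It remains to control the last term of (18). This needs an argument, because $V$ depends on $g$.

Fix $\xi$ and a possible value of $V$. Let $V'$ be the set of the $m$ neurons outside $V\cup\{j\}$. Since $k\le n/8$, we have $|V|\le n/4$ and $m\ge n/2$. Put

$$Z=\frac1m\sum_{i\in V}\sum_{l\in V'}(e_{ij}+e_{jl}-e_{il}),\qquad|Z|^2=|V|+\frac{|V|^2+|V|}m\le2|V| .$$

A set that separates $i$ from $l$ separates one of them from $j$. So adding $Z$ to $G^\sigma$ decreases no $D_U$. It leaves $D_V$ unchanged. It therefore preserves the event that $G\in\mathcal C_\sigma$ and $V$ is the unique minimizer.

For different pairs $(\sigma,V)$ these events are disjoint up to null sets. By (8), outside an event of total probability $n^{-200}$,

$$g(V)+\frac{|V|}m\big(y_j-g(V)\big)-\frac1m\sum_{i\in V,\;l\in V'}G^\sigma_{il}\ \ge\ -t\sqrt{2|V|}.$$

On $\Omega$ we have $|V|y_j/m\le2t\sqrt{|V|}$, and the last term on the left has absolute value at most $3\sqrt{2|V|}$. Hence $(1-|V|/m)\,g(V)\ge-4t\sqrt{|V|}$, and so

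$$g(V)\ge-12\,t\sqrt k. \tag{20}$$

When (19) and (20) hold, (18) gives

$$-\frac\ell2\ <\ -7\theta\lambda\sqrt k+24\,st\sqrt k\ \le\ -\sqrt{ks}\,\big(13.3\,\theta-24\,t\sqrt s\big)\ <\ -12\,\theta\sqrt{ks},$$

so $\mathcal E$ does not occur. Thus $\mathsf P(\mathcal E)\le n^{-100}+n^{-200}+n^{-90}$, which contradicts (17). ∎

**4°. Theorem.**

*(a) For all $n$ above an absolute constant and every function $A:\{\pm1\}^n\to\mathbb R$,*

$$\Lambda\le L,\qquad \mathsf EN\le\sqrt{2\pi n}\;e^{26\sqrt{\ln n}} .$$

*(b) Let $K>0$, and let $A$ be given by (2) with $\|J\|\le K\sqrt n$ and all $|h_i|\le K\sqrt n$. Then $\mathsf EN\ge c_K\sqrt n$, where $c_K>0$ depends only on $K$. For fixed $K$, therefore, $\mathsf EN=n^{1/2+o(1)}$.*

*Proof.* (a) We have $\sum_U\rho_U\sqrt{|U|}\le\sqrt2\sum_kr_k$, and there are at most $\log_2n$ values of $k$. By (9), $r_k\le n$ for regular states. The Lemma and (10) give

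$$\Lambda\le n^{-40}+\sqrt2\,(R+1)\log_2n\le L.$$

Now apply (7).

(b) Sum (6) over all pairs and use $w_U\le n/2$:

$$\mathsf EQ(\sigma)=\mathsf E\sum_U\rho_Uw_U^2\le\frac{n}{2\sqrt{2\pi}}\,\mathsf EN. \tag{21}$$

Also $\mathsf EQ(\sigma)\ge\mathsf E\max F-\max A$. We bound this difference with a trial configuration, using $A$ in its original form (2).

Let $\tau$ maximize $A$, and put $u_i=\tau_i(J\tau+h)_i$. Since $|u|\le2Kn$, there is a set $S$ of $\lfloor n/2\rfloor$ neurons on which $u_i\le3K\sqrt n$. For every $U\subset S$,

$$A(\tau)-A(\tau^U)\le2\sum_{i\in U}u_i+2\|J\|\,|U|\le8K\sqrt n\,|U|.$$

Take for $U$ the set of $i\in S$ with $\sum_{l\notin S}G^\tau_{il}<-5K\sqrt n$. Each $i\in S$ belongs to $U$ with probability bounded below in terms of $K$. The connections inside $S$, and those inside its complement, are independent of $U$. Hence $\mathsf EQ(\tau^U)\ge10K\sqrt n\,\mathsf E|U|$. We obtain

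$$\mathsf EQ(\sigma)\ge2K\sqrt n\,\mathsf E|U|\ge c_Kn^{3/2}, \tag{22}$$

and (21) completes the proof. ∎

Part (b) applies to the matrix $J_{il}=K/\sqrt n$ of one standard. With high probability it also applies to the Hebb matrix of $O(n)$ independent uniform binary patterns, divided by $\sqrt n$. All these networks have the same exponent as the network that has learned nothing.

## Generalizations of Basic Model

The Theorem holds for every $A$, so we may also keep $G$ fixed and let $A$ depend, continuously and piecewise smoothly, on a parameter $u$. Only the terms $a_U$ in (4) then move. A change of variables in the Gaussian sum of (4) shows that the mean number of entries into $\mathcal C_\sigma$ through $\{D_U=0\}$ is

$$\mathsf P(\mathcal C_\sigma)\,\rho_U\,\Big(\frac{da_U}{du}\Big)_+\,du, \tag{23}$$

with all quantities evaluated at $u$.

**1°.** Add to (1) a uniform magnetic field, that is, the term $hM(\sigma)$ with $M(\sigma)=\sum_i\sigma_i$. The magnetization $M$ of the maximizing configuration is a nondecreasing step function of $h$.

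*For every $A$, the mean number of steps in an interval of length $H$ is at most $1+2L\,n^{1/3}H^{2/3}$.*

*Proof.* Put $d=(n/H)^{2/3}$. At most $n/d$ steps have $\Delta M>2d$. At most one step leads from $M<0$ to $M>0$.

At every other step, $\Delta M$ equals the absolute change of $|M|$. So the state changes, by some set $U$, and

$$\frac{da_U}{dh}=\frac{\Delta M}2\le\min\{|U|,d\}\le\sqrt{d\,|U|}.$$

By (23) and the Theorem, these steps number at most $H\sqrt d\,L$ on average. Finally, $n/d=H\sqrt d=n^{1/3}H^{2/3}$. ∎

For $A=0$ this covers the whole curve. With probability at least $1-n^{-90}$, we have $\|G\|\le3\sqrt n$ and all row sums of $G$ exceed $-t\sqrt n$. Reversing any set $U$ in $(1,\dots,1)$ then costs at least $2|U|(h-t\sqrt n-3\sqrt n)$. So there are no steps for $h>2t\sqrt n$ or, by symmetry, for $h<-2t\sqrt n$. There are never more than $n$ steps. Hence *the zero-temperature magnetization curve of the Sherrington–Kirkpatrick model in a uniform field has at most $n^{2/3+o(1)}$ steps on average.*

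**2°.** Now let the noise grow. We maximize $A+xQ$, where $x>0$ is a distortion parameter.

*For every $A$, the mean number of rebuildings with $x_1\le x\le x_2$ is at most $n^{2/3}L^2\big(1+\ln(x_2/x_1)\big)$. If $A$ is integer-valued and $|A|\le n^\beta$ for a fixed $\beta>0$, the mean number for all $0<x<\infty$ is at most $n^{2/3+o(1)}$.*

*Proof.* The ground state is that of $A/x+Q$. We use (23) with $u=\ln x$. At each rebuilding the value of $Q$ increases by some $\Delta Q$. In the cell being entered,

$$da_U/du=-a_U=\Delta Q/2 .$$

The total increase of $Q$ is at most $n\|G\|$. So rebuildings with $\Delta Q>2n^{5/6}$ number at most $Cn^{2/3}$ on average.

If the state being entered is regular, then $\mathsf E_\sigma D_U\ge0$ and (6) give

$$-a_U\le\sum_{i\in U}\mathsf E_\sigma y_i\le3t\sqrt n\,|U|.$$

By (10) and the Theorem, the mean number of the remaining rebuildings per unit of $u$ is at most

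$$\mathsf E\sum_U\rho_U\min\{3t\sqrt n\,|U|,\ n^{5/6}\}+n^{5/6-40}\le\sqrt{3t}\;n^{2/3}L+1 .$$

This proves the first assertion.

For the second, note that $A$ falls by $x\,\Delta Q\ge1$ at every rebuilding, so there are at most $2n^\beta$ rebuildings. A rebuilding with $x<n^{-3}$ requires $\|G\|\ge n^2$, which has probability at most $e^{-cn}$. For $x>n^{\beta+1}$ we use $|a_U|\le n^\beta/x$, and the sum of (23) integrates to at most $L/n$. The first assertion covers the range in between. ∎

## Basic Model: Consequences and Interpretations

> **1°.** For every $A$ and $0<\epsilon\le1$, with probability at least $1-C\epsilon L-e^{-cn}$, the ground state satisfies $F(\sigma)-F(\sigma^U)\ge\epsilon\sqrt{|U|}$ for all $|U|\le n/2$.

To prove this, put $\phi=\epsilon/\sqrt n$. Suppose that the inequality fails for some $U$ and that $\|G\|\le3\sqrt n$. Then $D_U\le\phi w_U$. Replacing $G$ by $G\cos\phi$ adds at most $\frac12\phi^2\|G\|w_U\le\frac32\phi w_U$ to $D_U$.

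The term $G'\sin\phi$ then makes $D_U$ negative with probability at least $c$, which forces a rebuilding in $[0,\phi]$. By stationarity, the probability of such a rebuilding is at most $\phi\,\mathsf EN/2\pi\le\epsilon L$. The statement follows.

This is an isolation lemma with almost no dependence on dimension. Whatever $A$ is, with high probability the ground state leads every other state by at least $n^{-o(1)}$ times the noise in one connection. The estimate of [6] gives the scale $n^{-1/2}$, and noise in the fields alone can leave a gap of order $1/n$.

Only the factor $L$ can be improved. For $A=0$ all cells are equivalent and $\Lambda\ge c$. So by (5), for any $u>0$, the margins $u\sqrt{|U|}$ all hold with probability at most $e^{-cu}$.

> **2°.** Under the assumptions of part (b), with $K$ fixed and $n$ large, at least $c_K\sqrt n$ rebuildings along (3), on average, reverse more than $n/L^3$ neurons each.

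Indeed, the sets with $|U|\le n/L^3$ contribute at most $n\sqrt{n/L^3}\,\Lambda=o(n^{3/2})$ to the sum in (21). By (22), the larger sets contribute at least a constant times $n^{3/2}$. Now use $w_U\le n/2$ and Rice's formula.

Thus the ground state undergoes avalanches of $n^{1-o(1)}$ neurons, even when the learned matrix exceeds the noise in norm by a large constant factor.

> **3°.** Let $A=\sum_{i<l}\sigma_i\sigma_l$, the Hebb functional of the standard $(1,\dots,1)$. As $x$ grows from $0$ to $\infty$, the ground state of $A+xQ$ visits at most $n^{2/3+o(1)}$ of the classes $\Sigma_k$ on average.

This is a case of Generalization 2°. For small $x$ the ground state is the standard. For large $x$ it maximizes $Q$, so it is uniformly distributed and, with high probability, differs from the standard in $(\frac12-o(1))n$ coordinates. Almost all the classes in between are skipped. The consecutive order found in [1] for one-coordinate distortions therefore fails for Gaussian distortions of the connections.

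## Open Questions

**1°.** The factor $L$ is very large at any practical $n$, so our upper bounds are asymptotic. We do not know whether a power of $\ln n$ can replace it for every $A$.

**2°.** We have not shown that the exponent $2/3$ is sharp. For the Sherrington–Kirkpatrick model in a uniform field, [3,4] suggest $1/2$. Our argument would give this if a typical step that reverses $k$ neurons changed $M$ by about $\sqrt k$. We have used only the bound $2k$.

**3°.** The proof needs independent Gaussian noise in every connection. It does not cover noise placed only in the memorized patterns.

## References

[1] L. B. Litinskii, Generalization in the Hopfield model, arXiv:cond-mat/9910500.

[2] H. Sompolinsky, Phys. Rev. A **34**, 2571 (1986).

[3] A. P. Young and S. Kirkpatrick, Phys. Rev. B **25**, 440 (1982); A. P. Young, A. J. Bray and M. A. Moore, J. Phys. C **17**, L149 (1984).

[4] P. Le Doussal, M. Müller and K. J. Wiese, EPL **91**, 57004 (2010); Phys. Rev. B **85**, 214402 (2012).

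[5] K. Mulmuley, U. Vazirani and V. Vazirani, Combinatorica **7**, 105 (1987); R. Beier and B. Vöcking, SIAM J. Comput. **35**, 855 (2006); M. P. Friedlander, Smoothed analysis of stability radii over 0/1 polytopes, arXiv:2611.01584.

[6] D. Herman, S. Chakrabarti, J. L. Kim and G. Ozgul, A fully polynomial approximation algorithm for the Sherrington–Kirkpatrick model, arXiv:2611.05446.

[7] R. G. Palmer and C. M. Pond, J. Phys. F **9**, 1451 (1979).

[8] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

[9] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009).

[10] R. Eldan, Probab. Theory Related Fields **176**, 737 (2020).

[11] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).
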